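\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\title[Convexity and differentiability with delays in the control]
{Convexity is necessary for differentiability in a class of scalar stochastic control problems with delays in the control, with applications to advertising and time-to-build}
\author{Claude}
\date{Autonomous unpublished manuscript}

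\begin{document}

\begin{abstract}
We study the optimal control of a scalar linear equation with distributed delays in the state and in the control and with nondegenerate additive noise. The control is bounded and has a constant unit price, and the discount rate exceeds twice the growth rate of the system. If the control is not delayed, the noise makes the value function differentiable in the control direction, whether or not the state cost $g$ is convex. We prove that every control kernel whose support contains the zero lag destroys this effect, however strong the noise is. If $g$ is coercive and superlinear and $g''$ vanishes at infinity, the value function is differentiable in the control direction on its Hilbert state space \emph{if and only if $g$ is convex}. The singularities survive small perturbations of the costs. For investment with time-to-build we also give an explicit condition under which, for an interval of prices, singularities occur at admissible investment histories. One fixed S-shaped production function satisfies it for every nonzero nonnegative kernel and every noise level.
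\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the scalar stochastic delay differential equation
\begin{equation}\label{eq:SDDE}
\begin{cases}
dy(t)=\displaystyle\Big[a_0y(t)+b_0u(t)+\int_{-d}^0a_1(\xi)y(t+\xi)\,d\xi+\int_{-d}^0p_1(\xi)u(t+\xi)\,d\xi\Big]dt+\sigma\,dW(t),\\[6pt]
y(0)=\eta_0,\qquad y(\xi)=\eta_1(\xi),\quad u(\xi)=\delta(\xi),\quad \xi\in[-d,0),
\end{cases}
\end{equation}
where $\sigma>0$ and the control takes values in $U=[0,\bar u]$. One minimizes
\[
\E\int_0^\infty e^{-\rho t}\big[g(y(t))+c\,u(t)\big]dt .
\]

De Feo \cite{dF} lifts a class of problems containing this one to the space $X=\R\times L^2(-d,0)$. For large $\rho$ he identifies the value function $V$ as the unique viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation on $X$. He leaves the regularity of $V$ open \cite[Remark 5.6]{dF}. The feedback law suggested by the HJB equation requires the derivative of $V$ along the \emph{control direction} $B=(b_0,p_1)$.

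Two mechanisms can produce this derivative: convexity and noise. If $p_1=0$, noise is enough (Proposition \ref{prop:noise}). It removes the kinks of nonconvex deterministic models, known in economics as Skiba points \cite{Se,Sk}. If $p_1\ne0$, the noise no longer acts along $B$. However, the cost depends only on $y$, which is fully exposed to the noise. One may therefore hope that strong noise still compensates for a mild lack of convexity.

We show that this hope fails for each individual nonconvex cost in a large class. In its simplest form, our main result (Theorem \ref{th:main}) is the following.

\medskip
\emph{Let $0\in\supp p_1$, and let $\rho>0$ exceed twice the growth rate of \eqref{eq:SDDE}. Let $g\in C^2(\R)$ satisfy $g'(\pm\infty)=\pm\infty$ and $g''(\pm\infty)=0$. Then, for all $\sigma,\bar u>0$ and $c\in\R$, the function $V$ is differentiable along $B$ at every point of $X$ if and only if $g$ is convex. In that case $V\in C^{1,1}(X)$.}
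\medskip

The kernel $p_1$ and the nonconvexity of $g$ may be arbitrarily small, and $\sigma$ may be arbitrarily large. The theorem also covers gestation lags, where $g$ is replaced by a Gaussian average. It covers production functions of Inada type when there is no state delay, under additional conditions on the kernel. The singularities persist under small perturbations of both costs, so they also occur with strongly convex control costs.

The proof combines two ideas. First, the initial state prescribes the uncontrolled trajectory on $[0,d]$. By making this trajectory oscillate, we turn the given cost $g$ into a time-dependent mixture of its translates. We choose the mixture so that using the control lowers its own marginal cost, while the noise does not change that marginal cost to first order. Second, we move the initial state until the marginal cost, computed from $V$, first ceases to be positive on a set of uncontrolled trajectories. Up to that moment it is optimal to do nothing. This forces the marginal cost to stay away from zero, so it can reach zero only by a jump. The oscillations are the chattering of relaxed control theory \cite{Wa}, applied to the initial state. Following a minimum in order to detect a singularity is familiar from proofs of wave breaking, e.g.\ \cite{CE}.

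Earlier work gives sufficient conditions for regularity. With delays only in the state, see \cite{FMT} for differentiability through backward equations, and \cite{dFFS,dFS} for partial regularity of viscosity solutions and optimal feedbacks. Differentiability along the noise is studied in finite dimension in \cite{FFR}. In \cite{dFSW}, $C^{1,1}$ regularity in Hilbert spaces is derived from convexity, among other hypotheses. The easy implication of our theorem follows that argument. With delays in the control, a deterministic convex problem is treated in \cite{FT}. Gozzi and Masiero \cite{GM1} obtain differentiability along $B$ without convexity, by partial smoothing, when the state enters only the terminal cost. State-dependent running costs are addressed in \cite{GM2}, on a finite horizon and under a smoothing hypothesis for a lifted semigroup. Bolli and Gozzi \cite{BG} extend that method to the infinite horizon and leave delays in the control for future work. To the best of our knowledge, no necessary and sufficient condition on the cost has been given before.

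We apply the results to the additive-noise versions of the two economic models of \cite{dF}. The singular states of Theorem \ref{th:main} are large and oscillating, and we prove that they come from initial data of \eqref{eq:SDDE} only when $-d\in\supp a_1$. For time-to-build, where $a_1=0$, we therefore prove a second result, Theorem \ref{th:ttb}. Under an explicit sign condition and for an interval of prices, it gives Skiba points at admissible investment histories. It applies to a fixed bounded analytic production function for all $\sigma$, $\rho$, $\bar u$ and all nonzero $p_1\ge0$. Thus the regularity obtained in \cite{BG} cannot extend to general bounded smooth costs in these models.

We do not treat vector-valued states, controlled diffusion, or general costs of quadratic growth.

Section \ref{sec:setup} lists the assumptions. Section \ref{sec:markov} recalls the Markovian representation and studies one-sided derivatives of $V$. Section \ref{sec:shape} constructs the initial states. Section \ref{sec:main} contains the main theorem, and Section \ref{sec:appl} the applications.

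\section{Setup and assumptions}\label{sec:setup}

Fix $d,\sigma,\bar u>0$, $a_0,b_0\in\R$ and $a_1,p_1\in L^2:=L^2(-d,0)$. The kernels are extended by zero, and $\supp$ denotes the essential support. Let $W$ be a real Brownian motion with augmented filtration $(\mathcal F_t)$. A \emph{control} is a progressively measurable process with values in $U=[0,\bar u]$.

Let $R$ be the fundamental solution, defined by $R=0$ on $(-\infty,0)$, $R(0)=1$ and
\[
R'(t)=a_0R(t)+\int_{-d}^0a_1(\xi)R(t+\xi)\,d\xi,\qquad t>0 .
\]
The following assumption is in force throughout.

\begin{assumption}\label{hp:standing}
\begin{enumerate}[(i)]
\item The running cost is $l(y,u)=g(y)+cu+\tilde h(u)$, where $g\in C^2(\R)$ has bounded second derivative, $c\in\R$, and $\tilde h$ is Lipschitz.
\item There are $C>0$ and $\omega\in(0,\rho/2)$ such that $|R(t)|\le Ce^{\omega t}$.
\end{enumerate}
\end{assumption}

The term $\tilde h$ is needed only for the stability statement. If $a_1=0$ and $a_0\le0$, then (ii) holds for every $\rho>0$. The next two assumptions are used for the main theorem.

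\begin{assumption}\label{hp:kernel}
We have $p_1\ne0$. The shortest lag $\theta:=\min\{s\ge0:-s\in\supp p_1\}$ satisfies one of the following: either $\theta=0$, or $b_0=0$ and $R(\theta)\ne0$.
\end{assumption}

Note that $\theta<d$, and that $R(\theta)\neq0$ is automatic when $a_1=0$.

\begin{assumption}\label{hp:infty}
We have $g''(\pm\infty)=0$ and $g'(-\infty)=-\infty$, and one of the following holds:
\begin{enumerate}[(I)]
\item $g'(+\infty)=+\infty$;
\item $g'(+\infty)=0$, $c>0$, $a_1=0$, $b_0\ge0$, $p_1\ge0$, and $-d\notin\supp p_1$.
\end{enumerate}
\end{assumption}

Finally, set
\[
g_t(y):=\E\, g\Big(y+\sigma\int_0^tR(t-s)\,dW(s)\Big),\qquad t\ge0 .
\]
Thus $g_0=g$. For $t>0$ the function $g_t$ is smooth, and its derivatives of order at least two are bounded, locally uniformly in $t$.

\section{Markovian representation and one-sided derivatives}\label{sec:markov}

\subsection{The lifted problem}
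We use the structural state of \cite{VK,GMa,dF}. On $X=\R\times L^2$ let
\[
\A x=(a_0x_0+x_1(0),\ a_1x_0-x_1'),\qquad D(\A)=\{x: x_1\in W^{1,2},\ x_1(-d)=0\},
\]
and put $B=(b_0,p_1)$ and $\e=(1,0)\in D(\A)$. Let $Y^{x,u}$ be the mild solution of
\[
dY=(\A Y+Bu)\,dt+\sigma\e\,dW,\qquad Y(0)=x,
\]
and let $y^{x,u}$ be its first component. Define
\[
M(\eta_0,\eta_1,\delta)=\Big(\eta_0,\ \xi\mapsto\int_{-d}^\xi\big[a_1(s)\eta_1(s-\xi)+p_1(s)\delta(s-\xi)\big]ds\Big).
\]
If $x=M(\eta_0,\eta_1,\delta)$, then $y=y^{x,u}$ solves \eqref{eq:SDDE} and $Y^{x,u}(t)=M(y(t),y(t+\cdot),u(t+\cdot))$; see \cite[Theorem 3.2]{dF}.

The \emph{free trajectory} $\phi^x(t)$ is the first component of $e^{t\A}x$, extended by zero to $t<0$. It solves the equation for $R$ with initial value $x_0$ and additional forcing term $x_1(-t)\mathbf 1_{[0,d]}(t)$. Hence $|\phi^x(t)|\le Ce^{\omega t}|x|_X$, and \emph{every function in $W^{1,2}(0,d)$ is the restriction of a free trajectory}. Its continuation is
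\begin{equation}\label{eq:tail}
\phi(t)=R(t-d)\phi(d)+\int_d^tR(t-s')\int_0^da_1(s-s')\phi(s)\,ds\,ds',\qquad t\ge d .
\end{equation}
We have $\phi^\e=R$. We write $K:=\phi^B$, which belongs to $W^{1,2}_{\rm loc}([0,\infty))$. Then
\begin{align}
y^{x,u}(t)&=\phi^x(t)+\int_0^tK(t-s)u(s)\,ds+\sigma\int_0^tR(t-s)\,dW(s),\label{eq:volterra}\\
Y^{x,0}(t)&=e^{t\A}x+\sigma W(t)\e+\sigma\int_0^te^{(t-s)\A}\A\e\,W(s)\,ds .\label{eq:parts}
\end{align}

Let $J(x;u)=\E\int_0^\infty e^{-\rho t}l(y^{x,u}(t),u(t))\,dt$ and $V(x)=\inf_uJ(x;u)$. The HJB equation is
\[
\rho v=\langle\A x,Dv\rangle+\tfrac12\sigma^2\partial^2_{x_0}v+g(x_0)+\min_{u\in U}\big\{(\partial_Bv+c)u+\tilde h(u)\big\}.
\]
We only use the dynamic programming principle, in the following standard form (see \cite[Chapters 2 and 3]{FGS}). Given a control $u$ and a stopping time $\varsigma$, the infimum of $J(x;\cdot)$ over the controls that agree with $u$ before $\varsigma$ equals
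\begin{equation}\label{eq:DPP}
\E\Big[\int_0^\varsigma e^{-\rho t}l(y^{x,u}(t),u(t))\,dt+e^{-\rho\varsigma}V(Y^{x,u}(\varsigma))\Big].
\end{equation}

The marginal cost of the control at time $s$ along a path $y$ is
\[
\Lambda[y](s):=ce^{-\rho s}+\int_s^\infty e^{-\rho t}g'(y(t))K(t-s)\,dt .
\]
For controls $u,u'$ put $u^s=u\mathbf 1_{[0,s]}+u'\mathbf 1_{(s,\infty)}$. By \eqref{eq:volterra}, $\partial_s\,y^{x,u^s}(t)=K(t-s)(u-u')(s)$. The chain rule and Fubini's theorem give
\begin{align}
\partial_BJ(x;u)+c&=\E\,\Lambda[y^{x,u}](0),\label{eq:marg}\\
J(x;u)-J(x;u')&=\E\int_0^\infty\Big\{\Lambda[y^{x,u^s}](s)\,(u-u')(s)+e^{-\rho s}\big[\tilde h(u(s))-\tilde h(u'(s))\big]\Big\}ds .\label{eq:diff}
\end{align}

\subsection{One-sided derivatives}
Since $\rho>2\omega$, the gradients $DJ(\cdot;u)$ are Lipschitz and bounded by $C(1+|x|_X)$, uniformly in $u$. Hence $V$ is semiconcave, and its local Lipschitz constant grows at most linearly. In particular the limits
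\[
\partial_B^\pm V(x):=\lim_{z\to0^\pm}\frac{V(x+zB)-V(x)}z
\]
exist and satisfy $\partial_B^+V\le\partial_B^-V$. Moreover $\partial^+_BV$ is lower semicontinuous and $\partial^-_BV$ is upper semicontinuous.

\begin{definition}
A state $x$ is \emph{singular} if $\partial_B^+V(x)<\partial_B^-V(x)$. When $\tilde h=0$, it is a \emph{Skiba state} if
\[
\partial_B^+V(x)+c\le0<\partial_B^-V(x)+c .
\]
\end{definition}

The next lemma is the usual formula for derivatives of marginal functions; compare \cite[Section 3.4]{CS}.

\begin{lemma}\label{lem:danskin}
Along every minimizing sequence $(u_i)$ for $J(x;\cdot)$, the limit points of $\partial_BJ(x;u_i)$ lie in $[\partial^+_BV(x),\partial^-_BV(x)]$. Along some minimizing sequence, $\partial_BJ(x;u_i)\to\partial_B^+V(x)$.
\end{lemma}

\begin{proof}
The first claim follows from $V(x+zB)\le J(x;u_i)+z\,\partial_BJ(x;u_i)+Cz^2$. For $z>0$ let $u_z$ be $z^2$-optimal at $x+zB$. These controls are minimizing at $x$ as $z\downarrow0$, and $V(x+zB)\ge V(x)+z\,\partial_BJ(x;u_z)-Cz^2$. Together with the first claim, this gives the second.
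\end{proof}

\begin{lemma}\label{lem:inaction}
Let $\Lip\tilde h\le\mu$, and let $\mathcal K\subset X$ be a compact set on which $\partial_B^+V+c>\mu$. Let $\varsigma$ be a bounded stopping time such that $Y^{x,0}(t)\in\mathcal K$ for $t<\varsigma$. Then $J(x;\cdot)$ has a minimizing sequence of controls that vanish before $\varsigma$.
\end{lemma}

\begin{proof}
By lower semicontinuity, $\partial_B^+V+c>\mu$ on a uniform neighbourhood $\mathcal O$ of $\mathcal K$. Let $x'\in\mathcal K$, let $u$ be a control, and put $\zeta=\int_0^\Delta u\,ds$. The following estimates are uniform in $x'$ and $u$ as $\Delta\downarrow0$.

We have $Y^{x',u}(\Delta)=Y^{x',0}(\Delta)+\zeta B+o(\Delta)$, with a deterministic bound on the remainder. With probability tending to one, the segment from $Y^{x',0}(\Delta)$ to $Y^{x',0}(\Delta)+\zeta B$ lies in $\mathcal O$. In that case the increment of $V$ along it is at least $(\mu-c)\zeta$. By the local Lipschitz bound, the complementary event contributes $o(\Delta)$ to the expectation. The expected running cost of $u$ on $[0,\Delta]$ exceeds that of the zero control by at least $(c-\mu)\E\zeta-o(\Delta)$. Adding these estimates and using \eqref{eq:DPP}, we get
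\[
V(x')\ge\E\Big[\int_0^\Delta e^{-\rho t}l(y^{x',0}(t),0)\,dt+e^{-\rho\Delta}V(Y^{x',0}(\Delta))\Big]-o(\Delta).
\]

Apply this at $x'=Y^{x,0}(k\Delta)$ on the event $\{k\Delta<\varsigma\}$ and sum over $k$. Let $\varsigma_\Delta$ be the first multiple of $\Delta$ not smaller than $\varsigma$. We find that \eqref{eq:DPP}, for the zero control and the time $\varsigma_\Delta$, is at most $V(x)+o(1)$. This is the claim.
\end{proof}

For comparison we record what the noise does give. The argument is classical; compare \cite{FFR}.

\begin{prop}\label{prop:noise}
$V$ is differentiable along $\e$ at every point. In particular, there are no singular states if $p_1=0$.
\end{prop}

\begin{proof}
Let $\|\cdot\|_\rho$ be the norm of $L^2(\R_+,e^{-\rho t}dt)$. Then
\[
|V(x)-V(x')|\le C(1+|x|_X+|x'|_X)\,\|\phi^x-\phi^{x'}\|_\rho,\qquad \|\phi^x(t+\cdot)-\phi^x\|_\rho=O(t).
\]
By \eqref{eq:DPP}, \eqref{eq:parts} and semiconcavity,
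\[
V(x)\le\E V(x+\sigma W(t)\e)+O(t)\le V(x)-\sigma\sqrt{t/2\pi}\,\big(\partial^-_\e V(x)-\partial_\e^+V(x)\big)+O(t).
\]
Divide by $\sqrt t$ and let $t\downarrow0$.
\end{proof}

\section{Shaping the cost through the initial state}\label{sec:shape}

In this section Assumptions \ref{hp:kernel} and \ref{hp:infty} hold, and $g_\theta$ is not convex.

The function $K-b_0R$ is the free trajectory of $(0,p_1)$. It therefore vanishes on $[0,\theta]$ but on no larger interval $[0,\theta']$. Together with Assumption \ref{hp:kernel}, this has two consequences. First, $\min\supp K=\theta$. Second, $K/R$ is continuous and nonconstant on every sufficiently short interval $(\theta,\theta')$.

\subsection{A mixture of translates}

\begin{lemma}\label{lem:design}
There are step functions $m\ge0$ and $\bar y$ on $[0,d]$, with $\supp m\subset(\theta,d)$, such that
\[
G(w,z):=\int_0^dm(t)\,g_t\big(\bar y(t)+R(t)w+K(t)z\big)\,dt
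\]
satisfies $G_{zw}(0,0)=0$, $G_{zww}(0,0)>0$ and $G_{zz}(0,0)<0$.
\end{lemma}

\begin{proof}
Each $g_t''$ vanishes at infinity. It is positive somewhere, because $g_t'(-\infty)=-\infty$. For $t$ close to $\theta$ it is also negative somewhere.

Choose two such times $t_1,t_2\in(\theta,d)$ for which the numbers $\beta_j=K(t_j)/R(t_j)$ are nonzero and $\beta_1/\beta_2>1$. Let $y_1$ be a minimum point of $g''_{t_1}$, so that $g_{t_1}''(y_1)<0=g_{t_1}'''(y_1)$. On the set $\{g_{t_2}''>0\}$ the function $g'''_{t_2}$ takes both signs. Choose $y_2$ in this set with $K(t_2)g_{t_2}'''(y_2)>0$.

Consider first $m=\delta_{t_1}+m_2\delta_{t_2}$ and $\bar y(t_j)=y_j$. Put $k_j=R(t_j)^2g''_{t_j}(y_j)$, so that $k_1<0<k_2$. At the origin $G_{zw}=\beta_1k_1+m_2\beta_2k_2$, which vanishes for a unique $m_2>0$. For this value,
\[
G_{zz}=\beta_1(\beta_1-\beta_2)k_1<0,\qquad G_{zww}=m_2K(t_2)R(t_2)^2g'''_{t_2}(y_2)>0 .
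\]
Now replace the Dirac masses by normalized indicators of short intervals, and readjust $m_2$ so that $G_{zw}(0,0)=0$. The strict inequalities persist.
\end{proof}

\subsection{Realizing the mixture}
Fix $m$ and $\bar y$ as above, and let $T:=\max\supp m-\theta\in(0,d-\theta)$. For a continuous path $\psi$ put
\[
\Lambda^*[\psi](s):=\int_0^dm(t)\,g'(\bar y(t)+\psi(t))K(t-s)\,dt,\qquad
[\psi]:=1+\sup_{t\ge0}e^{-\omega t}|\psi(t)|+\|\psi\|_{C^{1/4}([0,d])}.
\]
We will use Titchmarsh's theorem \cite{Ti}: if $f_1,f_2\in L^1(0,d)$ are nonzero and $f_1*f_2=0$ a.e.\ on $(0,d)$, then $\min\supp f_1+\min\supp f_2\ge d$.

\begin{lemma}\label{lem:realize}
There is $\tau_0>0$ with the following property. For all $\alpha\in C([0,T])$ and $\nu>0$ there are $\eps>0$, $\bar x\in X$ and a function $\alpha_0\ge0$ vanishing on $[0,\tau_0]$ such that
\begin{equation}\label{eq:realize}
\big|\eps^{-1}\Lambda[\phi^{\bar x}+\psi](s)-\Lambda^*[\psi](s)-\alpha(s)-\alpha_0(s)\big|\le\nu[\psi]^2
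\end{equation}
for all $s\in[0,T]$ and all $\psi$ with $[\psi]<\infty$.
\end{lemma}

\begin{proof}
We make several successive approximations. In each of them the error is at most $C[\psi]$ along the approximating sequence. It also tends to zero uniformly for $s\in[0,T]$ and bounded $[\psi]$. It can therefore be made smaller than any prescribed multiple of $[\psi]^2$. We call such an error \emph{negligible}.

\emph{Step 1: times after $d$.} The function $\lambda\mapsto\lambda-a_0-\int_{-d}^0a_1(\xi)e^{\lambda\xi}d\xi$ is entire of exponential type and is asymptotic to $\lambda$ as $\lambda\to+\infty$. By Hadamard's theorem it has a complex zero $\lambda$. Then $\phi_0(t)=\operatorname{Re}e^{\lambda t}$ is a free trajectory, and $\phi_0\ne0$ a.e. Put
\[
H_N(s)=\int_d^\infty e^{-\rho t}g'(N\phi_0(t))K(t-s)\,dt .
\]
Since $g''(\pm\infty)=0$, replacing $N\phi_0$ by $N\phi_0+\psi$ in this integral causes a negligible error as $N\to\infty$. In case (II) we have $\phi_0(t)=e^{a_0t}$, and $H_N\to0$ uniformly on $[0,T]$.

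\emph{Step 2: the linear term.} For bounded $\gamma$ on $[0,d]$ let
\[
S\gamma(s)=\int_0^de^{-\rho t}\gamma(t)K(t-s)\,dt .
\]
The range of $S$ is dense in $C([0,T])$. Indeed, if a nonzero measure $\pi$ on $[0,T]$ annihilates it, then $K*\pi=0$ a.e.\ on $(0,d)$. Titchmarsh's theorem, applied to $K$ and the distribution function of $\pi$, gives $\theta+T\ge d$, which is false.

We now choose $\eps$, $N$, $\gamma$ and $\alpha_0$ with three properties:
\begin{itemize}
\item $\lambda_0(t):=\eps e^{\rho t}m(t)\le\frac12$;
\item the error of Step 1 is at most $\frac13\eps\nu[\psi]^2$;
\item on $[0,T]$,
\begin{equation}\label{eq:linear}
\big|ce^{-\rho s}+H_N(s)+S\gamma(s)-\eps\alpha(s)-\eps\alpha_0(s)\big|\le\tfrac13\eps\nu .
\end{equation}
\end{itemize}

In case (I), take $\alpha_0=0$. Choose first $\eps$, then $N$, and then $\gamma$ by density.

In case (II), $K(t)=e^{a_0t}\beta(t)$, where $\beta\ge0$ is nondecreasing on $\R$ and constant on $[d-2\tau_0,\infty)$ for some $\tau_0>0$. Define $\gamma_*,A>0$ by
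\[
\gamma_*\int_0^\infty e^{-\rho t}K(t)\,dt=c,\qquad A\int_{d-\tau_0}^de^{(a_0-\rho)t}dt=\int_d^\infty e^{(a_0-\rho)t}dt,
\]
and let $\gamma^0=-\gamma_*(1+A\mathbf 1_{[d-\tau_0,d]})$. Then
\[
ce^{-\rho s}+S\gamma^0(s)=\gamma_*e^{-a_0s}\Big(\int_d^\infty-A\int_{d-\tau_0}^d\Big)e^{(a_0-\rho)t}\beta(t-s)\,dt .
\]
This function is nonnegative and vanishes for $s\le\tau_0$. It will be $\eps\alpha_0$. Choose $\gamma^1$ with $|S\gamma^1-\alpha|\le\nu/6$. Then choose $\eps$ so small that $\lambda_0\le\frac12$ and that $\gamma=\gamma^0+\eps\gamma^1$ has negative supremum. Finally take $N$ large.

\emph{Step 3: a mixture on $[0,d]$.} In both cases, for large $L$ there are measurable $\lambda_\pm\ge0$ with
\[
\lambda_0+\lambda_++\lambda_-=1,\qquad\lambda_+g'(L)+\lambda_-g'(-L)=\gamma .
\]
Put $\pi_t=\lambda_0(t)\delta_{\bar y(t)}+\lambda_+(t)\delta_L+\lambda_-(t)\delta_{-L}$. Since $g''(\pm\infty)=0$,
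\begin{equation}\label{eq:mixture}
\int_0^de^{-\rho t}K(t-s)\int g'(y+\psi(t))\,\pi_t(dy)\,dt=\eps\Lambda^*[\psi](s)+S\gamma(s)
\end{equation}
up to an error that is negligible as $L\to\infty$. Fix a large $L$.

Next we correct the mean of $\pi_t$. Replace $\pi_t$ by $(1-\frac1k)\pi_t+\frac1k\delta_{f_k(t)}$, where $f_k(t)$ is chosen so that the new measure has mean $N\phi_0(t)$. Then $f_k=O(k)$ uniformly in $t$. Since $g'(y)=o(|y|)$, the left side of \eqref{eq:mixture} changes negligibly as $k\to\infty$. Fix a large $k$.

\emph{Step 4: chattering.} The measure $\pi_t$ now has four atoms, whose positions are bounded measurable functions of $t$. Take a sequence of partitions of $[0,d]$ into four sets whose indicators converge weakly$^*$ to the four weights. On each set let $\phi_j$ equal the position of the corresponding atom. After a uniformly bounded modification that tends to zero in $L^1$, we may assume that $\phi_j\in W^{1,2}(0,d)$ and $\phi_j(d)=N\phi_0(d)$.

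The integrals $\int_0^de^{-\rho t}K(t-s)g'(\phi_j+\psi)\,dt$ converge to the left side of \eqref{eq:mixture}. The error is negligible, because bounded sets of $C^{1/4}([0,d])$ are precompact in $C([0,d])$ and $\{K(\cdot-s):0\le s\le T\}$ is compact in $L^1(0,d)$.

Extend $\phi_j$ to a free trajectory. Since $\phi_j\to N\phi_0$ weakly$^*$ on $[0,d]$, formula \eqref{eq:tail} gives $\phi_j(t)\to N\phi_0(t)$ for $t\ge d$, with $|\phi_j(t)|\le Ce^{\omega t}$. So replacing $N\phi_0$ by $\phi_j$ after time $d$ also causes a negligible error. Combining this with Step 1, \eqref{eq:linear} and \eqref{eq:mixture}, we obtain \eqref{eq:realize} with $\phi^{\bar x}=\phi_j$ for large $j$.
\end{proof}

\section{Differentiability of the value function and convexity of the cost}\label{sec:main}

\begin{theorem}\label{th:main}
Let Assumptions \ref{hp:standing}, \ref{hp:kernel} and \ref{hp:infty} hold, with $\tilde h=0$. The following are equivalent:
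\begin{enumerate}[(i)]
\item $g_\theta$ is convex;
\item $V\in C^{1,1}(X)$;
\item $V$ is differentiable along $B$ at every point of $X$;
\item there is no Skiba state.
\end{enumerate}
If $g_\theta$ is not convex, then in addition:
\begin{enumerate}[(a)]
\item there is $\mu>0$ such that the problem with cost $g(y)+\tilde g(y)+cu+\tilde h(u)$ has a singular state whenever $\tilde g\in C^2(\R)$ and $|\tilde g'(0)|+\|\tilde g''\|_\infty+\Lip\tilde h\le\mu$;
\item if $-d\in\supp a_1$, then a Skiba state, and the singular states in (a), can be found in the form $M(\eta_0,\eta_1,0)$ with $\eta_0\in\R$ and $\eta_1\in L^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Since $K=0$ on $(-\infty,\theta)$, the value $y^{x,u}(t)$ does not depend on $u$ for $t\le\theta$. For $t\ge\theta$ the variable
\[
\hat y(t)=y^{x,u}(t)-\sigma\int_{t-\theta}^tR(t-s)\,dW(s)
\]
is $\mathcal F_{t-\theta}$-measurable and affine in $(x,u)$. Therefore
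\[
J(x;u)=\int_0^\theta e^{-\rho t}g_t(\phi^x(t))\,dt+\E\int_\theta^\infty e^{-\rho t}g_\theta(\hat y(t))\,dt+c\,\E\int_0^\infty e^{-\rho t}u(t)\,dt .
\]
The first term is $C^{1,1}$ in $x$, and the others are jointly convex in $(x,u)$. So $V$ is semiconvex. A continuous function on a Hilbert space that is both semiconvex and semiconcave is $C^{1,1}$ \cite{LL}. This proves (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

From now on $g_\theta$ is not convex. We prove (a), (b) and the existence of a Skiba state together. We will choose a small $r\in(0,1)$, then a small $\tau>0$, and we put $\nu=\tau^3$. We always require $2\tau<\min\{1,\tau_0,T,\min\supp m\}$. The constants $C,C_1,C_2,a$ depend only on the data and on $m,\bar y$. The symbol $o(\cdot)$ refers to $\tau\downarrow0$ with $r$ fixed.

\emph{Step 1: the model marginal cost.} Consider parameters $t\in[0,\tau]$, $z,w\in[-r,r]$ and a measurable $v:[0,t]\to[-r,r]$. For $t'\ge t$ put
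\[
\chi(t')=zK(t')+wR(t'-t)+\int_0^tR'(t'-s)v(s)\,ds,
\]
and define
\[
P(t,z,w,v)=\int_0^dm(t')\,g'_{t'-t}\big(\bar y(t')+\chi(t')\big)K(t'-t)\,dt' .
\]
Then $P(0,z,w,0)=G_z(w,z)$, and replacing $v$ by $0$ changes $P$ by at most $C\tau r$. The gradient of $P(t,z,w,0)$ in $(z,w)$ is Lipschitz in $t$, because $t'-t$ stays away from zero and $R,K\in W^{1,2}(0,d)$. Consequently
\[
\big|P(t,z,w,v)-P(t,0,0,0)-G_z(w,z)+G_z(0,0)\big|\le C_1\tau r .
\]

Choose $\alpha\in C([0,T])$ with
\[
\alpha(t)=(C_1+1)\tau r-P(t,0,0,0)\ \text{ on }[0,\tau],\qquad\alpha=1/\nu\ \text{ on }[\tau+\nu,T],
\]
and let $q=P(t,z,w,v)+\alpha(t)$. By Lemma \ref{lem:design} there is $a>0$ such that, for all small $r$,
\begin{equation}\label{eq:q}
q\ge\tau r+a(w^2+|z|)\quad\text{if }z\le0,\qquad\qquad q\le C(\tau r+w^2)-az\quad\text{if }z\ge0 .
\end{equation}

\emph{Step 2: a family of compact sets.} Let $\eps$ and $\bar x$ be given by Lemma \ref{lem:realize}. Let $(x^z)_{-r\le z\le0}$ be an affine family in $X$ with $|x^z-\bar x-zB|_X\le\eps\nu$. Define
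\begin{equation}\label{eq:tube}
x(t,z,w,v)=e^{t\A}x^z+w\e+\int_0^te^{(t-s)\A}\A\e\,v(s)\,ds ,
\end{equation}
and let $\mathcal K_z$ be the set of these states for fixed $z$. The parameter set is compact when $v$ carries the weak$^*$ topology, and the map \eqref{eq:tube} is continuous. Thus $\mathcal K_z$ is compact.

By \eqref{eq:parts}, the uncontrolled process started at $x(t,z,w,v)$ stays in $\mathcal K_z$ up to the time
\[
\varsigma=(\tau-t)\wedge\inf\{s:|w+\sigma W(s)|\ge r\}.
\]
If $|w|\le r/2$, then $\mathbb P(\varsigma<\tau-t)\le4\sigma^2\tau/r^2=o(1)$.

Choose $\mu\in(0,\eps\nu]$ so small that any $\tilde g$ as in (a) changes $\Lambda[\phi^{\bar x}+\psi]$ by at most $\eps\nu[\psi]$. From now on $J$, $V$ and $\Lambda$ refer to the perturbed costs, while $\Lambda^*$ and $q$ are unchanged. For the unperturbed problem we use the same argument with $\mu=0$.

\emph{Step 3: a priori estimates.} Start the system at time $t$ from $x=x(t,z,w,v)$, so that controls are defined on $[t,\infty)$. Its trajectory is $\phi^{x^z-zB}+\psi^u$, where
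\[
\psi^u(t')=\chi(t')+\int_t^{t'}K(t'-s)u(s)\,ds+\sigma\int_t^{t'}R(t'-s)\,dW(s).
\]
Extend $\psi^u$ continuously to $[0,t]$ by a constant. An integration by parts in the stochastic integral shows that $\E[\psi^u]^2\le C$.

By Step 2, estimate \eqref{eq:realize} remains valid with $x^z-zB$ in place of $\bar x$ and $C\nu$ in place of $\nu$. Formulas \eqref{eq:marg} and \eqref{eq:diff} hold with initial time $t$ once their left sides are multiplied by $e^{-\rho t}$. The values of $u$ after time $T$ do not affect $\psi^u$ on $\supp m$, so
\begin{equation}\label{eq:lip}
\sup_s\big|\Lambda^*[\psi^u](s)-\Lambda^*[\psi^{u'}](s)\big|\le C\int_t^T|u-u'|\,ds .
\end{equation}
Since $\E\Lambda^*[\psi^0](t)=P(t,z,w,v)$, we obtain
\begin{equation}\label{eq:apriori1}
\big|\eps^{-1}e^{-\rho t}\big(\partial_BJ(x;u)+c\big)-q\big|\le C\,\E\int_t^Tu\,ds+C\nu .
\end{equation}

Now let $u$ be $\eps$-optimal. Compare it, through \eqref{eq:diff}, with the control obtained by setting $u=0$ on $[\tau+\nu,T]$. On this interval $\eps^{-1}\Lambda\ge\nu^{-1}-C[\psi]^2$, because $\alpha_0\ge0$. Hence $\nu^{-1}\E\int_{\tau+\nu}^Tu\,ds\le C$, and
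\begin{equation}\label{eq:apriori2}
\E\int_\tau^Tu\,ds\le C\nu .
\end{equation}

Lemma \ref{lem:danskin}, \eqref{eq:apriori1} and \eqref{eq:apriori2} give $\partial_B^+V(x)+c\ge\eps e^{\rho t}(q-C_2\tau)$. If $\partial^+_BV(x)+c\le\mu$, then $a(w^2+|z|)\le C_2\tau+\nu$ by \eqref{eq:q}. For small $\tau$ we conclude that
\begin{equation}\label{eq:interior}
\partial_B^+V(x(t,z,w,v))+c\le\mu\quad\Longrightarrow\quad z>-r\ \text{ and }\ |w|\le r/2 .
\end{equation}

Call $z$ \emph{good} if $\partial_B^+V+c>\mu$ on $\mathcal K_z$. Suppose that $z$ is good and $|w|\le r/2$. By Lemma \ref{lem:inaction}, the state $x(t,z,w,v)$ has a minimizing sequence $(u_i)$ vanishing on $[t,t+\varsigma)$. By \eqref{eq:apriori2}, for all large $i$,
\begin{equation}\label{eq:small}
\E\int_t^Tu_i\,ds\le\bar u\tau\,\mathbb P(\varsigma<\tau-t)+C\nu=o(\tau).
\end{equation}

\emph{Step 4: $z=0$ is not good.} Suppose that it is. Take the sequence $(u_i)$ just described at $x^0$, that is, for $t=z=w=0$. We improve on it by using the control while the noise is small. Put
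\[
\hat u(s)=\bar u\,\mathbf 1_{\{s<\varsigma,\ |W(s)|\le\sqrt{r\tau}\}},\qquad\zeta(s)=\int_0^s\hat u\,ds' .
\]
Then $u_i+\hat u$ is a control. By \eqref{eq:diff}, \eqref{eq:realize}, \eqref{eq:lip} and \eqref{eq:small},
\[
\eps^{-1}\big(J(x^0;u_i+\hat u)-J(x^0;u_i)\big)=\E\int_0^\tau\big(\Lambda^*[\psi^{\hat u\mathbf 1_{[0,s]}}](s)+\alpha(s)\big)\hat u(s)\,ds+o(\tau^2),
\]
uniformly for large $i$.

On $\supp m$ we have $\int_0^sK(\cdot-s')\hat u(s')\,ds'=\zeta(s)K+o(\tau)$. Hence, on $\{\hat u(s)>0\}$, the conditional expectation of the bracket given $\mathcal F_s$ is
\[
q\big(s,\zeta(s),\sigma W(s),\sigma W|_{[0,s]}\big)+o(\tau)\le Cr\tau-a\zeta(s)+o(\tau),
\]
by \eqref{eq:q}. Let $Z=\E\zeta(\tau)$. Since $\int_0^\tau\zeta\hat u\,ds=\frac12\zeta(\tau)^2$, Jensen's inequality yields
\[
\eps^{-1}\big(J(x^0;u_i+\hat u)-J(x^0;u_i)\big)\le Z\big(Cr\tau-\tfrac a2Z\big)+o(\tau^2).
\]

For $s\le\tau$ we have $\mathbb P(|W(s)|\le\sqrt{r\tau})\ge\sqrt r/2$. So $Z\ge\bar u\tau\sqrt r/4$ for small $\tau$. Now fix $r$ so small that $C\sqrt r\le a\bar u/16$. The right side above is then at most $-a\bar u^2r\tau^2/64+o(\tau^2)$. For small $\tau$ this is a negative number independent of $i$, which is impossible for a minimizing sequence.

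\emph{Step 5: the first value of $z$ that is not good.} By compactness and the lower semicontinuity of $\partial_B^+V$, the values of $z$ that are not good form a closed set. This set contains $0$. Let $z^*$ be its minimum, and choose $x^*=x(t,z^*,w,v)$ with
\[
\partial_B^+V(x^*)+c\le\mu .
\]
By \eqref{eq:interior}, $z^*>-r$ and $|w|\le r/2$.

Every $z\in[-r,z^*)$ is good. For such $z$, and the same $t,w,v$, Lemma \ref{lem:danskin}, \eqref{eq:apriori1}, \eqref{eq:small} and \eqref{eq:q} give
\[
\partial_B^-V(x(t,z,w,v))+c\ge\eps e^{\rho t}\big(\tau r-o(\tau)\big)\ge\tfrac12\eps\tau r
\]
when $\tau$ is small. Let $z\uparrow z^*$. Since $\partial_B^-V$ is upper semicontinuous and $\mu\le\eps\tau^3$,
\[
\partial_B^+V(x^*)+c\le\mu<\tfrac12\eps\tau r\le\partial_B^-V(x^*)+c .
\]
This proves (a). With $\mu=0$ it gives a Skiba state, so (iv) implies (i).

\emph{Step 6: proof of (b).} Let $\mathcal M=\{M(\eta_0,\eta_1,0):\eta_0\in\R,\ \eta_1\in L^2\}$. Up to a reflection and a translation, $M$ acts on $\eta_1$ as convolution on $(0,d)$ with $a_1(\cdot-d)$. If $-d\in\supp a_1$, the adjoint of this operator is injective by Titchmarsh's theorem. So $\mathcal M$ is a dense subspace of $X$, and we may take all $x^z$ in $\mathcal M$.

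If $v$ is smooth and $v(t)=w$, then \eqref{eq:tube} equals
\[
e^{t\A}(x^z+v(0)\e)+\int_0^te^{(t-s)\A}\e\,v'(s)\,ds .
\]
This is the structural state of the deterministic delay equation forced by $v'$, so it is the image under $M$ of the history of that solution. By \eqref{eq:tube}, these histories are bounded in $\R\times L^2$, uniformly for $|v|\le r$. Approximating a general pair $(w,v)$ and passing to weak limits, we get $\mathcal K_z\subset\mathcal M$. In particular $x^*\in\mathcal M$.
\end{proof}

\begin{remark}\label{rem:scale}
In case (I), apply (a) with $c=0$ and rescale the cost. It follows that, if $g_\theta$ is not convex and $h$ is any Lipschitz control cost, then the cost $\lambda g(y)+h(u)$ has singular states for all sufficiently large $\lambda$. This includes $h(u)=u^2$.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Optimal advertising with delays}
In the goodwill model of \cite{GMa} and \cite[Section 6.1]{dF}, $a_0\le0$ and $a_1\le0$ describe forgetting, while $b_0\ge0$ and $p_1\ge0$ describe the immediate and the carry-over effects of advertising. We take the volatility to be constant. Suppose that $0\in\supp p_1$ and $-d\in\supp a_1$. Let the loss $g$ satisfy Assumption \ref{hp:infty}(I), and let Assumption \ref{hp:standing} hold.

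If $g$ is convex, then $V\in C^{1,1}(X)$. Otherwise, for every price, spending cap and volatility, Theorem \ref{th:main} gives a goodwill history, with no past advertising, that is a Skiba state. Deleting the carry-over term removes all singular states, by Proposition \ref{prop:noise}, however small that term is.

\subsection{Optimal investment with time-to-build}
Let $a_1=0$, $a_0\le0$, $\tilde h=0$ and $g=-F$. For $a_0=0$ this is the model of \cite[Section 6.2]{dF} with linear investment and constant volatility. The component $x_1$ is the pipeline of unfinished projects. We drop Assumptions \ref{hp:kernel} and \ref{hp:infty}. Instead we assume that $F\in C^2(\R)$, $F''$ is bounded and $F'(\pm\infty)=0$.

We write $J_c$ and $V_c$ to display the price, and we put $V^0=J_c(\cdot;0)$, which does not depend on $c$. The marginal return to investment for a firm that never invests is
\[
Q(x):=-\partial_BV^0(x)=\int_0^\infty e^{-\rho t}K(t)\,\E F'(y^{x,0}(t))\,dt .
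\]
The function $Q$ is bounded, Lipschitz and $C^1$ on $X$. Conditioning on $\mathcal F_s$ in \eqref{eq:diff} gives
\begin{equation}\label{eq:gain}
J_c(x;u)-V^0(x)=\E\int_0^\infty e^{-\rho s}\big(c-Q(Y^{x,u}(s))\big)u(s)\,ds .
\end{equation}

\begin{theorem}\label{th:ttb}
Suppose that $y\mapsto Q(y,0)$ attains its maximum $c_0$ at a point $y_0$ where
\begin{equation}\label{eq:Gamma}
\Gamma:=\partial_BQ(y_0,0)=\int_0^\infty e^{-\rho t}K(t)^2\,\E F''\big(y^{(y_0,0),0}(t)\big)\,dt>0 .
\end{equation}
Then, for every $\bar u>0$, there are $c^{**}>c^*>c_0\ge0$ with the following property. For every price $c\in[c^*,c^{**})$ there are $\eta_0\in\R$ and a history $\delta$ with values in $U$ such that $M(\eta_0,0,\delta)$ is a Skiba state at which it is optimal never to invest.
\end{theorem}

\begin{proof}
By dominated convergence, $\partial_BJ_c((y,x_1);u)\to0$ as $|y|\to\infty$, uniformly in $u$ and for $x_1$ in bounded sets. In particular $c_0\ge0$. Let $c^*$ be the infimum of the prices $c$ such that $V_c=V^0$ on $\R\times\{0\}$. By \eqref{eq:gain}, $c^*\le\sup Q$. Since $V_c$ is continuous and nondecreasing in $c$, we have $V_c=V^0$ on $\R\times\{0\}$ for all $c\ge c^*$.

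\emph{Step 1: $c^*>c_0$.} Start from $x=(y_0,0)$ and use the control
\[
u(s)=\bar u\,\mathbf 1_{\{s\le\tau,\ |y^{x,0}(s)-y_0|\le r\}},\qquad\zeta(s)=\int_0^su\,ds' .
\]
Then $Y^{x,u}(s)=(y^{x,0}(s),0)+\int_0^se^{(s-s')\A}Bu(s')\,ds'$. We have $\langle DQ,e^{s\A}B\rangle\ge\Gamma/2$ near $x$ for small $s$, and $\partial_\e Q(x)=0$. Fix a small $\tau$. As $r\downarrow0$,
\[
Q(Y^{x,u}(s))\ge c_0-o(r)+\tfrac12\Gamma\zeta(s)\qquad\text{on }\{u(s)>0\}.
\]
With $Z=\E\zeta(\tau)$, formula \eqref{eq:gain} gives
\[
J_{c_0}(x;u)-V^0(x)\le o(r)Z-\tfrac14e^{-\rho\tau}\Gamma Z^2 .
\]
Since $y^{x,0}(s)$ is a nondegenerate Gaussian variable, $\liminf_{r\downarrow0}Z/r>0$. So the right side is negative for small $r$, and $c^*>c_0$.

\emph{Step 2: a small pipeline makes investment profitable at the price $c^*$.} Let $\mathcal P\subset L^2$ consist of the second components of $M(0,0,\delta)$, where $\delta$ takes values in $U$ and $\int_{-d}^0\delta\,d\xi\le\kappa$. This set is convex and contains $0$. It is compact, since $\delta\mapsto M(0,0,\delta)$ is a compact operator. For $\lambda\in[0,1]$, the set $\R\times\lambda\mathcal P$ is invariant under the uncontrolled dynamics. Fix $\kappa>0$ so small that $Q\le c_1:=(c_0+c^*)/2$ on $\R\times\mathcal P$.

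We claim that $V_{c^*}<V^0$ at some point of $\R\times\mathcal P$. Suppose not. Then $V_c\ge V^0-(c^*-c)\bar u/\rho$ on this set for $c_1<c<c^*$. Start from $x=(y,0)$ with any control $u$, and let $\varsigma$ be the first time at which $\int_0^tu\,ds=\kappa$. Up to this time the state stays in $\R\times\mathcal P$. By \eqref{eq:DPP}, and by \eqref{eq:gain} applied to $u\mathbf 1_{[0,\varsigma)}$,
\[
J_c(x;u)-V^0(x)\ge\E\big[e^{-\rho\varsigma}\big]\big((c-c_1)\kappa-(c^*-c)\bar u/\rho\big).
\]
The right side is nonnegative for $c$ close to $c^*$. This contradicts the definition of $c^*$ and proves the claim. By continuity there is $c^{**}>c^*$ such that $V_c<V^0$ at the same point for all $c<c^{**}$.

\emph{Step 3: the Skiba state.} Let $c\in[c^*,c^{**})$. Let $\lambda^*$ be the largest $\lambda\in[0,1]$ such that $V_c=V^0$ on $\R\times\lambda\mathcal P$. By Step 2, $\lambda^*<1$.

Suppose that $\partial_B^+V_c+c>0$ on $\R\times\lambda^*\mathcal P$. By Lemma \ref{lem:danskin} and the first sentence of the proof, this inequality holds at all points of $\R\times\mathcal P$ with $|y|$ large. By lower semicontinuity and compactness, it then holds on $\R\times\lambda\mathcal P$ for some $\lambda>\lambda^*$.

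Apply Lemma \ref{lem:inaction} with $\mathcal K=[-L,L]\times\lambda\mathcal P$ and with $\varsigma_L$ the minimum of $L$ and the exit time from $\mathcal K$. By \eqref{eq:gain}, $|V_c(x)-V^0(x)|\le C\,\E e^{-\rho\varsigma_L}$ for $x\in\mathcal K$. Letting $L\to\infty$, we get $V_c=V^0$ on $\R\times\lambda\mathcal P$. This contradicts the choice of $\lambda^*$.

Hence $\partial_B^+V_c(x^*)+c\le0$ at some $x^*\in\R\times\lambda^*\mathcal P$. The zero control is optimal at $x^*$, so Lemma \ref{lem:danskin} gives $\partial_B^-V_c(x^*)+c\ge c-Q(x^*)\ge c^*-c_1>0$.
\end{proof}

By Lemma \ref{lem:danskin}, the state $x^*$ also has a minimizing sequence whose expected discounted investment stays bounded away from zero. The firm is therefore indifferent between permanent inaction and a substantial investment programme. Condition \eqref{eq:Gamma} can hold with one production function for all values of the other parameters.

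\begin{corollary}\label{cor:S}
Let $F(y)=\Phi(y)+\frac12\Phi(y-1)$, where $\Phi$ is the standard normal distribution function. Let $a_0=0$, $a_1=0$, $b_0\ge0$, and let $p_1\ge0$ be nonzero. Then the conclusion of Theorem \ref{th:ttb} holds for all $\sigma,\rho,\bar u>0$.
\end{corollary}

\begin{proof}
Here $R=1$ on $[0,\infty)$, and $K$ is nonnegative, nondecreasing, continuous and nonconstant there. The function $Q(\cdot,0)$ is positive and vanishes at infinity, so it has a maximum point $y_0$. Put $f(t)=\E F''(y_0+\sigma W(t))$. Then
\[
\int_0^\infty e^{-\rho t}K(t)f(t)\,dt=\partial_yQ(y_0,0)=0,
\]
so $f$ takes both signs. A direct computation shows that $f(t)$ has the sign of
\[
\tfrac12(1-y_0)\exp\Big(\frac{2y_0-1}{2(1+\sigma^2t)}\Big)-y_0 .
\]
This expression is always positive if $y_0\le0$, and always negative if $y_0\ge\frac12$. Hence $0<y_0<\frac12$, and then it is strictly increasing in $t$. So there is $t_0>0$ such that $f<0$ before $t_0$ and $f>0$ after $t_0$. Therefore
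\[
\Gamma=\int_0^\infty e^{-\rho t}K(t)\big(K(t)-K(t_0)\big)f(t)\,dt>0 .\qedhere
\]
\end{proof}

\end{document}
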